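\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\theoremstyle{remark}
\newtheorem{Rm}[Th]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{Consistency of the Mean Geodesic under Isotropic Noise and a Characterization of Two-Point Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data scattered isotropically about a geodesic, at unobserved times, we ask whether the best fitting geodesic is the true one. Among compact or homogeneous Riemannian manifolds, this holds for all $L^p$ losses if and only if the manifold is Euclidean or symmetric of rank one. On each of the others it fails, at arbitrarily small noise, for all but finitely many $p$. Among symmetric spaces, least squares alone gives the same characterization. The positive part rests on an inequality for the intersection of balls with tubes. It shows that the first geodesic principal component (GPC) of planar shapes is unique and equal to the true growth geodesic at every level of Gaussian landmark noise. For positive definite matrices, in contrast, almost every geodesic is missed at all small noise levels, however the times are sampled.
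\end{abstract}

\noindent{\it AMS Subject Classification:} Primary 62R30; Secondary 62H25, 53C25, 53C35

\section{Introduction}

This paper asks on which Riemannian manifolds a geodesic can be recovered by fitting a geodesic to noisy observations taken along it. In a Euclidean space, isotropic noise added to points on a line leaves that line the first principal component. This is a basic reason for interpreting a principal component as an underlying trend. On a manifold the line is replaced by the \emph{first geodesic principal component} (GPC), or mean geodesic, which minimizes the expected squared distance to the data \citep{HHM10}.

\citet{H11a} proved strong consistency and a central limit theorem for the first GPC of planar shapes, and used mean geodesics to test the hypothesis that biological growth follows a geodesic. These limit theorems, like their extensions in \citet{HE18}, compare the sample GPC with the population GPC. They do not say whether the population GPC is the geodesic along which growth takes place. Indeed, \citet{H11a} assumes uniqueness, leaves uniqueness and location as open problems, and warns that two natural notions of mean geodesic may disagree.

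For a point in place of a geodesic, the question has been studied at length. Procrustes means recover a planar shape under isotropic landmark noise \citep{KM97,Le98}. They may fail in three dimensions \citep{H11b}, and \citet{MHP17} trace biases of this kind to the curvature of group orbits. If the noise is isotropic in the tangent spaces of the manifold itself, however, the true point is a critical point of the Fr\'echet function in every geometry. The same is true of the true geodesic in regression with known times, as in the model of \citet{F13}.

We show that the picture changes when the times are unknown. Among compact or homogeneous manifolds, fitting by $L^p$ distance recovers geodesics for all $p$ exactly on the \emph{two-point homogeneous spaces}. These are the Euclidean spaces, the spheres, and the projective and hyperbolic spaces over $\R$, $\mathbb C$, $\mathbb H$ and $\mathbb O$. Kendall's planar shape spaces are on this list. Grassmannians of higher rank and spaces of covariance matrices are not, and there least squares itself fails. It also fails for three-dimensional shapes.

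The closest statistical work known to us is \citet{LL17}, who expand principal geodesic directions in the scale of the data and find curvature corrections. On the geometric side, \citet{S90} showed that in a harmonic manifold the volume of the intersection of two balls depends only on their radii and their distance. \citet{CH16,CH18} characterized harmonic manifolds by the volumes of tubes. Our problem concerns the intersection of a ball with a tube. This is more rigid: it also excludes the non-symmetric Damek--Ricci spaces, which are harmonic.

The paper has a positive and a negative part. Section \ref{model} introduces the model and states the characterization. Section \ref{pos} proves uniqueness and location on two-point homogeneous spaces and applies this to planar shapes. The negative part begins in Section \ref{harm}, where consistency is shown to force harmonicity and one further curvature condition. Section \ref{ls} treats least squares, with one computation deferred to the appendix. Section \ref{glob} deals with geodesics that return to the data and completes the proof. Section \ref{disc} discusses what remains open.

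\section{The Perturbation Model for a Geodesic}\label{model}

Throughout, $M$ is a connected smooth Riemannian manifold of dimension $n\geq2$ with distance $d$. Geodesics have unit speed and are identified if their images agree. We write $\gamma_v$ for the geodesic with initial velocity $v$, and
$$R_v=R(\cdot,v)v,\qquad R_v'=(\nabla_vR)(\cdot,v)v,\qquad \rho(x,\gamma)=\inf_t d\big(x,\gamma(t)\big).$$

\paragraph{The model} Fix a random vector $\xi\in\R^n$ with density $\varphi(|\xi|^2)$. Here $\varphi$ is smooth, positive on $[0,1)$, zero on $[1,\infty)$, and satisfies $\varphi'\leq-\varphi$. An example is $\varphi(x)=c\,e^{-1/(1-x)}$ for $x<1$. Given a geodesic $\gamma$ and a noise level $\sigma>0$, one observes
\begin{equation}\label{X}
X=\exp_{\gamma(T)}(\sigma\xi).
\end{equation}
The time $T$ is unobserved and independent of $\xi$. Its law, the \emph{design}, has compact support. By isotropy the choice of orthonormal frames in (\ref{X}) is irrelevant.

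\begin{Def}
Let $M$ be complete and $p\geq1$. A \emph{$p$-GPC} of $X$ is a geodesic minimizing $\E\rho(X,\cdot)^p$. Call $M$ \emph{$p$-consistent} if there is $\sigma_0>0$ such that $\gamma$ is a $p$-GPC of (\ref{X}) for all $\sigma<\sigma_0$, all geodesics $\gamma$ and all designs.
\end{Def}

The first GPC is the case $p=2$. For $o\in M$ put
$$U_{o,\sigma}(\gamma)=\E\rho\big(\exp_o(\sigma\xi),\gamma\big)^p.$$
The criterion is linear in the design. Hence $p$-consistency means that, for all $o$ and all $\sigma<\sigma_0$, every geodesic through $o$ minimizes $U_{o,\sigma}$. Admitting only uniform designs on intervals gives the same notion, since the intervals may shrink.

\begin{Th}[Characterization]\label{main}
Let $M$ be compact or homogeneous. The following are equivalent:
\begin{enumerate}
\item[(a)] $M$ is two-point homogeneous;
\item[(b)] $M$ is $p$-consistent for all $p\geq1$;
\item[(c)] $M$ is $p$-consistent for infinitely many $p\geq1$.
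\end{enumerate}
If $M$ is a symmetric space, they are also equivalent to $2$-consistency.
\end{Th}

\paragraph{Local fitting} On many manifolds a geodesic can lower the criterion by passing the data repeatedly, so in practice one fits short segments. Call $M$ \emph{locally $p$-consistent} if every $o\in M$ is the center of a strongly convex ball such that, for small $\sigma$, every diameter minimizes $U_{o,\sigma}$ among the geodesic chords of that ball. Completeness is not needed here. Theorems \ref{local} and \ref{lsth} show that this restriction does not remove the obstruction.

\section{Uniqueness and Location on Two-Point Homogeneous Spaces}\label{pos}

In this section $M$ is two-point homogeneous. If compact, it is scaled to diameter $\pi/2$, as Kendall's planar shape spaces are. The noise need not be small.

\begin{Def}
A function $f\geq0$ such that $f(d(o,\cdot))$ is a probability density is \emph{admissible} in each of the following cases:
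\begin{enumerate}
\item[(i)] $f$ is nonincreasing and, if $M$ is compact, vanishes beyond $\pi/6$;
\item[(ii)] $M$ is compact and $f(r)=\sum_{j\geq0}a_j\cos^{2j}r$ with all $a_j\geq0$, and $a_j>0$ for some $j\geq2$.
\end{enumerate}
\end{Def}

Monotonicity alone would not suffice on compact spaces. For the uniform law on a two-sphere with a small cap around the south pole removed, the equator fits better than the meridians.

The Euclidean case of the next theorem is contained in \citet{A55}.

\begin{Th}[Balls and tubes]\label{ineq}
Let $f$ be admissible and let $X_o$ have density $f(d(o,\cdot))$. For every geodesic $\gamma$, every $o\in M$ and every $o'\in\gamma$,
\begin{equation}\label{and}
\Prob\{\rho(X_o,\gamma)\leq s\}\leq\Prob\{\rho(X_{o'},\gamma)\leq s\}\quad\mbox{for all }s\geq0 .
\end{equation}
The right side does not depend on $(o',\gamma)$. If $o\notin\gamma$, the inequality is strict for some $s$.
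\end{Th}

\begin{proof}
Isometries act transitively on unit tangent vectors, which gives the independence of $(o',\gamma)$. By taking mixtures we may assume that, up to a factor, $f$ is the indicator of $[0,r]$, with $r\leq\pi/6$ in the compact case, or $f=\cos^{2j}$. In the latter case strictness is claimed only for $j\geq2$.

\emph{Noncompact spaces.} After scaling, a hyperbolic space has horospherical coordinates $(z,t,a)\in\R^{n_1}\times\R^{n_2}\times(0,\infty)$ with the following properties \citep[Chapter 4]{BTV95}. The geodesic $\gamma$ is the $a$-axis. The volume density depends only on $a$. The maps $(z,t,a)\mapsto(z_0+z,\,t_0+t+\frac12[z_0,z],\,a)$ are isometries. Finally,
$$\cosh^2\tfrac12 d\big((z,t,a),(0,0,b)\big)=\frac{(a+b+|z|^2/4)^2+|t|^2}{4ab}.$$
Let $o=(z_0,t_0,b)$ and $o'=(0,0,b)$, and fix $a$. For given $z$, the ball of radius $r$ about $o'$ and the tube $\{\rho\leq s\}$ meet the $t$-space in centered balls. Their volumes $V(z)$ and $W(z)$ are nonincreasing functions of $|z|$. The ball about $o$ meets the $t$-space in a ball of volume $V(z-z_0)$. Its intersection with the tube therefore has, at height $a$, measure at most
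$$\int\min\{V(z-z_0),W(z)\}\,dz\leq\int\min\{V(z),W(z)\}\,dz .$$
The inequality holds because the superlevel sets of $V$ and $W$ are centered balls. The right side is the exact measure for $o'$. Integration over $a$ gives (\ref{and}). The Euclidean case is the same argument without $t$.

\emph{Coordinates on compact spaces.} Let $M=\mathbb KP^m$ with $m\geq2$. In the affine chart $z\in\mathbb K^m$, with origin $e_0$, the volume density is proportional to $(1+|z|^2)^{-(m+1)\dim\mathbb K/2}$. For a point $c$ with real homogeneous coordinates $(c_0,c_1,c_2,0,\ldots)$ of norm one,
\begin{equation}\label{cosd}
\cos d(c,z)=|c_0+c_1z_1+c_2z_2|\big/\sqrt{1+|z|^2}.
\end{equation}
These formulas also hold in the octonionic plane, cf.\ \citet[Chapter 3]{B78}. The closure $L$ of the $z_1$-axis is a round sphere of radius $1/2$. Put
$$y=(z_1,0,\ldots,0),\qquad\zeta=\frac{(z_2,\ldots,z_m)}{\sqrt{1+|z_1|^2}},\qquad\tan h=|\zeta|.$$
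Under the normalized volume, $y$ is uniform on $L$, and $\zeta$ is rotation invariant and independent of $y$. Moreover $\cos d(z,y')=\cos h\cos d(y,y')$ for $y'\in L$.

Every geodesic lies in a projective line, and the stabilizer of a line is transitive on its unit normal vectors. We may thus assume that $\gamma\subset L$ and $o=(\cos\alpha,0,\sin\alpha,0,\ldots)$ with $0\leq\alpha\leq\pi/2$. If $M$ is a sphere, take $L=M$ and $h=\alpha=0$; then only the first of the following two steps is needed.

\emph{First step: moving $\gamma$ within $L$.} By (\ref{cosd}), $\cos d(o,z)=|A+Be|$, where
$$A=\cos\alpha\cos h\cos d(y,e_0),\qquad B=\sin\alpha\cos h\,|\zeta_2|\leq\sin\alpha\sin h,$$
and $e=\zeta_2/|\zeta_2|$ is uniform on the unit sphere of $\mathbb K$. Condition on $h$ and $B$, and average $f$ over $e$. This gives a function $K(u)$ of $u=\cos2d(y,e_0)$. The tube becomes an antipodally symmetric band about the great circle $\gamma$, which is empty unless $h\leq s$. We claim that $K(u)+K(-u)$ is nondecreasing in $|u|$.

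If $f=\cos^{2j}$, then $K$ is the average of $(A^2+B^2+2AB\operatorname{Re}e)^j$. This is a polynomial with nonnegative coefficients in $A^2$, hence in $1+u$, and the claim follows. If $f$ is the indicator of $[0,r]$, we may assume $s<r$, for otherwise the right side of (\ref{and}) is one. Then $h<\pi/6$ and $B<\cos r$. As $|A+Be|$ is convex in $A$, the set $\{A\geq0:|A+Be|\geq\cos r\}$ is a half-line, so $K$ is nondecreasing. For $u\leq0$, the Cauchy--Schwarz inequality gives
$$(A+B)^2\leq\tfrac12\cos^2h+\sin^2h<\tfrac58<\cos^2r,$$
so $K(u)=0$. The claim follows again.

View $L$ as a unit sphere and write $e_0=x\cos\beta+x'\sin\beta$, with $x\in\gamma$ and $x'$ orthogonal to the plane of $\gamma$. (If $\mathbb K=\R$, then $e_0\in\gamma$ already.) Slice $L$ into circles parallel to the $(x,x')$-plane, with angle $\phi$. On each circle the indicator of the band is nondecreasing in $|\cos\phi|$, and $K(u)+K(-u)$ is nondecreasing in $|\cos(\phi-\beta)|$. The superlevel sets of both are arcs of $\R/\pi\mathbb Z$, so the integral of their product is largest for $\beta=0$. Hence the left side of (\ref{and}) does not decrease if $\gamma$ is replaced by $\gamma_0(t)=(\cos t,\sin t,0,\ldots)$.

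\emph{Second step: moving $o$.} Use the same decomposition $(y,\zeta,h)$ for the line $L'$ along the $z_2$-axis. This line contains $o$ and $e_0$. Now
$$\cos d(o,z)=\cos h\cos d(y,o),\qquad
\cos\rho(z,\gamma_0)=\cos h\,\max_t\big|\cos t\cos d(y,e_0)+\zeta_1\sin t\big| .$$
The maximum is an even convex function of $\cos d(y,e_0)$, so it is nondecreasing on $[0,1]$. For fixed $\zeta$, the tube is thus a cap of $L'$ centered at $e_0$, and the superlevel sets of the density are caps centered at $o$. Their intersections are largest for $o=e_0$. This proves (\ref{and}).

\emph{Strictness.} Divide the left side of (\ref{and}) by the volume of a Euclidean $(n-1)$-ball of radius $s$. As $s\to0$ it tends to $\int_\gamma f(d(o,\cdot))$. We show that this integral is strictly smaller for $o\notin\gamma$ than for $o\in\gamma$. If $f$ is an indicator, it is the length of a chord of a strongly convex ball, and only diameters have length $2r$. In the compact case, after a shift of $t$,
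$$\cos^2d(o,\gamma(t))=\lambda_1\cos^2t+\lambda_2\sin^2t,\qquad\lambda_1\geq\lambda_2\geq0,\quad\lambda_1+\lambda_2=\cos^2\alpha .$$
For $j\geq2$, strict convexity shows that the integral of the $j$-th power is less than $\int_0^\pi\cos^{2j}t\,dt$ unless $\lambda_1=1$, that is, unless $o\in\gamma$.
\end{proof}

Call a design \emph{degenerate} if $\gamma(T)$ is concentrated on one point or, for compact $M$, on two points at distance $\pi/2$. In the next theorem the noise may vary with time and from individual to individual.

\begin{Th}[Uniqueness and location]\label{uniq}
Let $(T,f)$ be random, with a nondegenerate design and $f$ admissible. Given $(T,f)$, let $X$ have density $f(d(\gamma(T),\cdot))$. If $\psi\geq0$ is strictly increasing and $\E\psi(\rho(X,\gamma))<\infty$, then $\gamma$ is the unique minimizer of $\E\psi(\rho(X,\cdot))$.
\end{Th}

\begin{proof}
Let $\gamma'\neq\gamma$. By Theorem \ref{ineq}, given $(T,f)$, the residual $\rho(X,\gamma')$ is stochastically at least as large as $\rho(X,\gamma)$, and the two laws differ if $\gamma(T)\notin\gamma'$. Distinct geodesics meet in at most one point or, for compact $M$, in two points at distance $\pi/2$. So $\gamma(T)\notin\gamma'$ has positive probability.
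\end{proof}

\paragraph{Planar shapes} A centered configuration of $k\geq3$ planar landmarks is a vector $Z\in\mathbb C^{k-1}$, and its shape is $[Z]\in\Sigma_2^k=\mathbb CP^{k-2}$. Let $x(t)$ be unit vectors representing a geodesic $\gamma$.

\begin{Cor}\label{planar}
Let $Z=c\,x(T)+\sigma\epsilon$, where the real and imaginary parts of $\epsilon$ are independent standard normal vectors. The triple $(T,c,\sigma)$, with $c\in\mathbb C\setminus\{0\}$ and $\sigma>0$, is independent of $\epsilon$ and may have any law with a nondegenerate design. Then $\gamma$ is the unique first GPC of $[Z]$, and the sample GPCs of i.i.d.\ copies converge to $\gamma$ almost surely.
\end{Cor}

\begin{proof}
Given $(T,c,\sigma)$, the density of $[Z]$ at $[z]$, $|z|=1$, is proportional to
$$\int_{\mathbb C}\exp\Big(-\frac{|\lambda|^2-2\operatorname{Re}\big(\lambda\langle z,c\,x(T)\rangle\big)}{2\sigma^2}\Big)|\lambda|^{2k-4}\,d\lambda .$$
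Expanding the exponential gives a power series with positive coefficients in $|\langle z,x(T)\rangle|^2=\cos^2d([z],\gamma(T))$. So Theorem \ref{uniq} applies. Sample GPCs on $\Sigma_2^k$ converge almost surely to the set of population GPCs by \citet{H11a}.
\end{proof}

\section{Consistency Forces Harmonicity}\label{harm}

Let $\theta_o$ be the volume density in normal coordinates at $o$. The manifold is \emph{harmonic} if every $\theta_o$ is radial near $o$.

\paragraph{The first variation} Fix a unit vector $v\in T_oM$. Use Fermi coordinates $(\tau,y)\in\R\times\R^{n-1}$ along $\gamma_v$ with respect to a parallel frame, and let $\nu(\tau,y)$ be their volume density. Let $(\tau,Y)$ be the coordinates of $\exp_o(\sigma\xi)$. Its distance to the local segment of $\gamma_v$ is $|Y|$. Under a geodesic variation with normal Jacobi field $J$, this distance has derivative $-\langle Y,J(\tau)\rangle/|Y|$. So the local criterion has derivative $-pD_p(\sigma)$, where
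$$D_p(\sigma)=\E\big(|Y|^{p-2}\langle Y,J(\tau)\rangle\big).$$
Call $v$ \emph{$p$-balanced} if, for every normal Jacobi field, $D_p(\sigma)$ vanishes to infinite order as $\sigma\to0$. On a locally $p$-consistent manifold all unit vectors are $p$-balanced.

The Lebesgue density of $(\tau,Y)/\sigma$ is
\begin{equation}\label{g}
g_\sigma(\tau,y)=(f_\sigma\nu)(\sigma\tau,\sigma y),\qquad f_\sigma=\varphi\big(d(o,\cdot)^2/\sigma^2\big)\big/\theta_o .
\end{equation}
It is smooth in $(\sigma,\tau,y,v)$, also at $\sigma=0$, and has uniformly bounded support. In polar coordinates,
\begin{equation}\label{h}
\begin{aligned}
D_p(\sigma)&=\sigma^{p-1}\int_0^\infty s^{p+n-3}h(\sigma,s)\,ds,\\
h(\sigma,s)&=\int_\R\int_{S^{n-2}}\langle\eta,J(\sigma\tau)\rangle\,g_\sigma(\tau,s\eta)\,d\eta\,d\tau .
\end{aligned}
\end{equation}

\begin{Lem}\label{allp}
The set of $p$-balanced vectors is closed. A vector that is $p$-balanced for infinitely many $p\geq1$ is $p$-balanced for all $p\geq1$.
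\end{Lem}

\begin{proof}
By (\ref{h}), the Taylor coefficients of $\sigma^{1-p}D_p(\sigma)$ are continuous in $v$ and in the initial data of $J$. This gives the first assertion.

Write $x=(x_1,x')=r(\omega,a\eta)\in\R v\oplus v^\perp$, with $a=\sqrt{1-\omega^2}$ and $|\eta|=1$. The normal coordinate of $\exp_ox$ vanishes for $x'=0$. It therefore equals $A(x)x'$ for a smooth matrix function with $A(0)=I$. The integrand of $D_p$ is
$$(ra)^{p-1}\,|A(x)\eta|^{p-2}\big\langle A(x)\eta,J(\tau(x))\big\rangle .$$
Expand the product of the last two factors in $x$. The coefficients are polynomials in $p$ and odd functions of $\eta$. After substituting $x'=ra\eta$ and averaging over the sphere, only odd powers of $a$ and even powers of $\omega$ survive. So the $j$-th Taylor coefficient of $\sigma^{1-p}D_p$ is $\E|\xi|^{p-1+j}$ times a finite sum of moments $\E(a^{p+2l}\omega^{2m})$, with coefficients polynomial in $p$. These moments are Beta integrals, and each is $\E a^p$ times a rational function of $p$. A rational function with infinitely many zeros vanishes identically.
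\end{proof}

\begin{Th}[Local rigidity]\label{local}
Suppose that, for infinitely many $p\geq1$, all unit vectors are $p$-balanced. This holds if $M$ is locally $p$-consistent for infinitely many $p$. Then
\begin{enumerate}
\item[(i)] $M$ is harmonic;
\item[(ii)] $\tr R_v^3$ and $\tr R_v'^2$ are constant on every unit tangent sphere;
\item[(iii)] if $M$ is homogeneous, has a compact universal cover, or has dimension at most five, it is locally isometric to a two-point homogeneous space.
\end{enumerate}
\end{Th}

\begin{proof}
(i) By Lemma \ref{allp} we may use all $p\geq1$. By (\ref{h}) and the Weierstrass approximation theorem, $\partial_\sigma^jh(0,s)=0$ for all $j$ and all $s\geq0$. Differentiate in $s$ at $0$. On $\gamma_v$ the $y$-gradients of $\nu$ and of $d(o,\cdot)^2$ vanish. Hence
\begin{equation}\label{xray}
\int\varphi(\tau^2)\,\big\langle\nabla\theta_o^{-1}(\gamma_v(\sigma\tau)),J(\sigma\tau)\big\rangle\,d\tau
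\end{equation}
vanishes to infinite order in $\sigma$.

Let $a_j(x)$ be the term of degree $j$ in the Taylor series of $\theta_o^{-1}(\exp_ox)$. Suppose that some $a_j$ is not constant on the unit sphere, and take the least such $j$. Choose $v$ and $w\perp v$ with $\partial_wa_j(v)\neq0$. By the Gauss lemma, the derivative of $\theta_o^{-1}$ at $\gamma_v(\tau)$ along the parallel translate of $w$ is $\tau^{j-1}\partial_wa_j(v)+O(\tau^j)$. If $j$ is odd, take $J(0)=w$. If $j$ is even, take $J(0)=0$ and $J'(0)=w$. In both cases the leading coefficient of (\ref{xray}) is $\partial_wa_j(v)$ times an even moment of $\varphi(\tau^2)$. This is not zero, a contradiction.

So all $a_j$ are constant on unit spheres, and the odd ones vanish. As $a_2=\Ric(x,x)/6$ and $a_3=(\nabla_x\Ric)(x,x)/12$, the metric is Einstein with a constant $\lambda$. It is therefore analytic in normal coordinates \citep{DK81}, and $\theta_o$ is radial.

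(ii) Jacobi fields with $J(0)=0$ rotate $v$. Hence the Taylor coefficients in $\sigma$ of
$$\sigma^{-p}\,\E|Y|^p=\int_0^\infty s^{p+n-2}\int_\R\int_{S^{n-2}}g_\sigma(\tau,s\eta)\,d\eta\,d\tau\,ds$$
do not depend on $v\in T_oM$. As in (i), the same holds for the inner double integral at each $s$. Taking four derivatives at $s=0$, we see that
\begin{equation}\label{bilap}
\int\Delta_y^2(f_\sigma\nu)(\tau,0)\,d\tau
\end{equation}
is independent of $v$ to infinite order in $\sigma$. Here $\Delta_y$ is the flat Laplacian in $y$.

We compute the integrand. Write $f=f_\sigma$, and write $\equiv$ for equality up to a function of $\sigma$ and $\tau$ alone. Since $M$ is harmonic, $f$, $\Delta f$ and $\Delta^2f$ are radial about $o$. Take normal coordinates $x$ at $\gamma_v(\tau)$, with flat Laplacian $\Delta_0$. On the hyperplane orthogonal to $e=\gamma_v'(\tau)$ they agree with $y$. Up to coefficients of order $|x|^3$,
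$$\Delta=\Delta_0+\tfrac13\sum_{i,j}(R_x)_{ij}\,\partial_i\partial_j-\tfrac23\lambda\sum_jx_j\partial_j .$$
Indeed, the quadratic parts of the first order coefficients are traces of $\nabla R$, which vanish on an Einstein manifold. For a unit vector $u$ we get, at $x=0$,
$$\partial_u^2\Delta f=\partial_u^2\Delta_0f+\tfrac23\tr(R_u\Hess f)-\tfrac43\lambda\,\partial_u^2f .$$
Summing over an orthonormal basis gives $\Delta_0^2f=\Delta^2f+\frac23\lambda\Delta f\equiv0$. Taking $u=e$ gives $\partial_e^2\Delta_0f\equiv-\frac23\tr(R_e\Hess f)$. Therefore
$$\Delta_y^2f=(\Delta_0-\partial_e^2)^2f\equiv\tfrac43\tr(R_e\Hess f).$$
Next, $\nu=1-\frac16\lambda|y|^2-\frac13\langle R_ey,y\rangle+O(|y|^3)$ \citep[Chapter 9]{G04}. In a harmonic manifold the volume of a thin tube about an arc depends only on its radius and length \citep{CH16}, so $\Delta_y^2\nu(\tau,0)$ is a constant. At $y=0$ we have $\nabla_yf=\nabla_y\nu=0$ and $\Delta_yf\equiv0$. Thus
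\begin{align*}
\Delta_y^2(f\nu)&=\Delta_y^2f+2\Delta_yf\,\Delta_y\nu+4\tr(\Hess_yf\,\Hess_y\nu)+f\Delta_y^2\nu\\
&\equiv\big(\tfrac43-\tfrac83\big)\tr(R_e\Hess f).
\end{align*}

Let $S(r)$ be the Hessian of $d(o,\cdot)$ on the normal space at $\gamma_v(r)$, and put $\kappa(r,v)=\tr(R_{\gamma_v'(r)}S(r))$. By (\ref{bilap}),
$$\int_0^\sigma f_\sigma'(r)\big(\kappa(r,v)+\kappa(r,-v)\big)\,dr$$
is independent of $v$ to infinite order. The Riccati equation gives
$$S(r)=\tfrac1rI-\tfrac r3R_v-\tfrac{r^2}4R_v'-r^3\big(\tfrac1{10}R_v''+\tfrac1{45}R_v^2\big)+O(r^4).$$
On a harmonic manifold, $\tr R_v$, $\tr R_v^2$ and $32\tr R_v^3-9\tr R_v'^2$ are constant on the unit tangent bundle \citep[Chapter 6]{B78}. Differentiating the second along $\gamma_v$ yields $\tr R_vR_v'=0$ and $\tr R_vR_v''=-\tr R_v'^2$. Hence
$$\kappa(r,v)=\frac\lambda r-\frac r3\tr R_v^2+r^3\Big(\frac{\tr R_v'^2}{60}-\frac{\tr R_v^3}{45}\Big)+O(r^4).$$
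Now $\int f_\sigma'(r)r^3dr=-3\int f_\sigma(r)r^2dr$ has exact order $\sigma^3$, while the remainder contributes $O(\sigma^4)$. So $4\tr R_v^3-3\tr R_v'^2$ is independent of $v$. Together with the constancy of $32\tr R_v^3-9\tr R_v'^2$, this proves (ii).

(iii) A harmonic manifold is locally two-point homogeneous if its universal cover is compact \citep{S90}, or if $n\leq5$ (see \citealp{N05}, and the references there). A simply connected homogeneous harmonic manifold is two-point homogeneous or a Damek--Ricci space \citep{He06}. A Damek--Ricci space is a solvable group whose left-invariant vector fields are parallel along the geodesic normal to the nilradical \citep[Chapter 4]{BTV95}. So $R_v'=0$ for one unit vector $v$ at each point, and by (ii) for all of them. The space is then locally symmetric \citep[Chapter 2]{B78}. A locally symmetric harmonic manifold is flat or of rank one \citep{L57}.
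\end{proof}

\section{The First GPC on Symmetric Spaces and for Three-Dimensional Shapes}\label{ls}

Theorem \ref{local} allows finitely many exceptional exponents. We now show that $p=2$ is not exceptional on the spaces most used in statistics. In this section $p=2$, and $\rho$ is the distance to the local segment.

Let $M$ be locally symmetric. Let $u_k(v)$ be the expectation, for standard normal $x\in T_oM$, of the term of degree $2k+2$ in the Taylor series of $\rho(\exp_ox,\gamma_v)^2$. By isotropy there are constants $m_k>0$ with
\begin{equation}\label{uk}
U_{o,\sigma}(\gamma_v)\sim\sum_{k\geq0}m_k\,u_k(v)\,\sigma^{2k+2},
\end{equation}
and this expansion may be differentiated in $v$. The proof of the next lemma is in Appendix \ref{app}.

\begin{Lem}\label{coef}
On unit vectors, $u_k(v)$ is the sum of an even polynomial of degree at most $2k-2$ and a universal polynomial $P_k(\tr R_v,\ldots,\tr R_v^k)$ that is homogeneous of degree $2k$ in $v$. The coefficient $c_k$ of $\tr R_v^k$ in $P_k$ satisfies
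$$c_1=-\frac13,\qquad c_2=-\frac1{15},\qquad c_3=-\frac2{35},\qquad c_4=-\frac{421}{4725}.$$
\end{Lem}

Extend the metric and the curvature complex multilinearly, and call $v\in T_oM\otimes\mathbb C$ \emph{null} if $\langle v,v\rangle=0$. The following argument with roots is in the spirit of \citet{CGW82}, who studied when $\tr R_v^k$ is constant on a symmetric space.

\begin{Lem}\label{roots}
If $M$ is locally symmetric but not locally two-point homogeneous, then one of $u_1,\ldots,u_4$ is not constant on the unit sphere.
\end{Lem}

\begin{proof}
Suppose that all four are constant. Multiply the lower order terms of $u_k$ by powers of $\langle v,v\rangle$ to make it homogeneous of degree $2k$. It is then a multiple of $\langle v,v\rangle^k$, so $P_k$ vanishes at null vectors. As $c_1,\ldots,c_4\neq0$, induction gives
\begin{equation}\label{null}
\tr R_v^k=0\quad\mbox{for all null $v$ and }k\leq4 .
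\end{equation}

The space is not flat. If it is locally a product, take unit vectors $e,e'$ in different factors with $R_e\neq0$. Then $v=e+ie'$ is null and $\tr R_v^2=\tr R_e^2+\tr R_{e'}^2>0$, contradicting (\ref{null}).

Otherwise $M$ is irreducible of rank at least two. On a complexified maximal flat, $\tr R_v^k=\pm\sum m_\delta\,\delta(v)^{2k}$, summed over the positive restricted roots $\delta$ with their multiplicities. Unless the root system is $A_2$ or $G_2$, it contains two orthogonal roots $\alpha,\beta$ of maximal length. Then $v=\alpha^\vee+i\beta^\vee$ is null. Every root other than $\pm\alpha$ takes a value $0$ or $\pm1$ on the coroot $\alpha^\vee$, and likewise for $\beta$. So every $\delta(v)$ lies in $\{0,\pm1,\pm i,\pm1\pm i,\pm2,\pm2i\}$. All eighth powers are nonnegative and some are positive, so $\tr R_v^4\neq0$.

For $A_2$ and $G_2$, identify the flat with $\mathbb C$ so that the long roots are the sixth roots of unity. There is a null $v$ with $\delta(v)=\delta$ for all roots. The long roots have $\delta^6=1$, and the short roots of $G_2$ have $\delta^6=-1/27$. For both systems all multiplicities are equal \citep[Chapter X]{Hel78}. Hence $\tr R_v^3\neq0$.
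\end{proof}

\begin{Th}[Least squares]\label{lsth}\
\begin{enumerate}
\item[(i)] A locally $2$-consistent manifold of dimension $n\geq3$ is Einstein. In particular, the manifold part of Kendall's shape space $\Sigma_m^k$ is not locally $2$-consistent for any $k>m\geq3$.
\item[(ii)] For a locally symmetric space the following are equivalent: it is locally $2$-consistent; all unit vectors are $2$-balanced; it is locally two-point homogeneous.
\item[(iii)] Let $M$ be a simply connected symmetric space of nonpositive curvature that is not two-point homogeneous. For almost every $v$ there is $\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and all designs, $\gamma_v$ is not a first GPC of (\ref{X}). It is not even a critical point of the criterion.
\end{enumerate}
\end{Th}

Part (iii) applies to positive definite matrices of every size at least two with the affine-invariant metric. This is the geometry in which \citet{FJ04} analyze diffusion tensors.

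\begin{proof}
(i) On every manifold,
$$\rho(\exp_ox,\gamma_v)^2=|x|^2-\langle x,v\rangle^2-\tfrac13\langle x,v\rangle^2\langle R_vx,x\rangle+O(|x|^5).$$
So the coefficient of $\sigma^4$ in $U_{o,\sigma}(\gamma_v)$ is $-\frac13\E(\xi_1^2\xi_2^2)\Ric(v,v)$. It must be independent of $v$, and Schur's lemma applies. The manifold part of $\Sigma_m^k$ is connected, and for $m\geq3$ its sectional curvatures are at least one and unbounded \citep[Chapter 7]{KBCL99}. Its Ricci curvature is therefore unbounded.

(ii) The first property implies the second. The second makes all $u_k$ constant, so it implies the third by Lemma \ref{roots}. Suppose that the third holds. In the model space the noise has radial density $\sigma^{-n}\varphi(r^2/\sigma^2)/\theta(r)$. This is admissible for small $\sigma$, because $\varphi'\leq-\varphi$ and $(\log\theta)'=O(r)$. The distance to a chord is at least the distance to its extension in the model space, with equality for diameters. So Theorem \ref{ineq} gives local consistency.

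(iii) Here the local and global distances to a geodesic agree. Let $k$ be least with $u_k$ nonconstant. For almost every $v$, the spherical gradient $w$ of $u_k$ at $v$ is not zero. As $u_k$ is invariant under the holonomy group, $\langle R(a,b)v,w\rangle=0$ for all $a,b$, that is, $R(v,w)=0$. Extend $w$ to a parallel field along $\gamma_v$. Then $J(t)=tw$ is a Jacobi field.

For noise centered at $\gamma_v(t_0)$, split $J=t_0w+(t-t_0)w$. The first summand contributes nothing to the first variation, because the geodesic symmetry at $\gamma_v(t_0)$ preserves the noise and sends $Y$ to $-Y$. By a translation along $\gamma_v$ and (\ref{uk}), the second contributes $m_k|w|^2\sigma^{2k+2}(1+o(1))$, independently of $t_0$. The first variation thus has the same nonzero value for all designs.
\end{proof}

\section{Returning Geodesics and the Characterization}\label{glob}

It remains to pass from complete geodesics to segments. Call a geodesic \emph{isolated at $o$} if its image meets some ball about $o$ in exactly one diameter. Call $o$ \emph{good} if some geodesic is isolated at $o$.

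\begin{Lem}\label{iso}
Let $M$ be compact or homogeneous, and $p$-consistent for some $p\geq1$.
\begin{enumerate}
\item[(i)] If $o$ is good, there is $\varepsilon>0$ such that every geodesic through $o$ meets $B(o,\varepsilon)$ in exactly one diameter.
\item[(ii)] Good points are dense.
\item[(iii)] All unit vectors are $p$-balanced.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) All geodesics through $o$ have the same value of $U_{o,\sigma}$. Using the isolated one, we see that $\sigma^{-p}$ times this value tends to $C=\E\operatorname{dist}(\xi,\ell)^p$, where $\ell$ is a line through $0\in\R^n$.

Fix a small convex ball about $o$. If (i) fails, there are geodesics $\gamma_i$ that contain a diameter and a second chord, at distance $\delta_i\to0$ from $o$. If some $\delta_i=0$, keep that geodesic and let $\sigma\to0$. Otherwise take $\sigma=2\delta_i$. Rescale by $1/\sigma$. In both cases, along a subsequence, the two chords converge to distinct lines $\ell\ni0$ and $\ell'$, where $\ell'$ is within $1/2$ of the origin. Then $C\leq\E\operatorname{dist}(\xi,\ell\cup\ell')^p<C$, which is absurd.

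(ii) A noncompact homogeneous manifold contains an isometrically embedded line through every point, so all points are good. Let $M$ be compact. It has a closed geodesic by the Lyusternik--Fet theorem, and all but finitely many points of a closed geodesic are good. Take a good $o$, and $\varepsilon$ as in (i). Every point of $B(o,\varepsilon)$ is good, as the geodesic joining it to $o$ shows.

The unit vectors whose geodesics meet $B(o,\varepsilon)$ form an open set, which projects onto $M$ by the Hopf--Rinow theorem. Almost all of them are recurrent, by Poincar\'e's theorem. By (i) their geodesics are isolated at some point, and a recurrent geodesic with this property is closed. So closed geodesics are dense in $M$, and hence so are good points.

(iii) Let $o$ be good and $v\in T_oM$. For small $\sigma$, the criterion has the same value on $\gamma_v$ as on its local segment. For any other geodesic, passing to a segment can only increase the criterion. So the segment of $\gamma_v$ is a minimizer among nearby segments, and $v$ is $p$-balanced. Now use (ii) and Lemma \ref{allp}.
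\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under (a) the noise is admissible for small $\sigma$, as in the proof of Theorem \ref{lsth}(ii). So (b) follows from Theorem \ref{ineq}. Clearly (b) implies (c) and $2$-consistency.

Assume (c), or assume that $M$ is symmetric and $2$-consistent. By Lemma \ref{iso} and Theorem \ref{local} or \ref{lsth}(ii), the universal cover $\widetilde M$ is harmonic. It is two-point homogeneous if it is compact or if $M$ is homogeneous. If it is noncompact, it has no conjugate points \citep{Al65}.

Let $o$ be good, with a lift $\tilde o$, and let $\varepsilon$ be small and as in Lemma \ref{iso}(i). Suppose that $g$ is a nontrivial deck transformation. The geodesics from $\tilde o$ that enter $B(g\tilde o,\varepsilon)$ have a nonempty open set of initial directions. By Lemma \ref{iso}(i), all of them pass through $g\tilde o$. This is impossible without conjugate points. It is also impossible in a projective space over $\mathbb C$, $\mathbb H$ or $\mathbb O$ other than a sphere, since there all geodesics through two points lie in one projective line. So $\widetilde M$ is a sphere and $g\tilde o=-\tilde o$. The deck group then has order two, and $M$ is a real projective space.

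In every other case $M=\widetilde M$. This space is compact or homogeneous, and hence two-point homogeneous.
\end{proof}

\section{Discussion}\label{disc}

For planar shapes, Corollary \ref{planar} settles uniqueness and location of the first GPC in the standard landmark model under the geodesic hypothesis. It needs no bound on the noise and no lower bound on the length of the observed growth period. The latter matters when growth is followed only briefly, as in \citet{H11a}. Theorem \ref{main} shows how few geometries share this property. Elsewhere a sample GPC may converge perfectly well, but to a geodesic other than the one that generated the data.

The effect is small when the noise is small. The first variation of the least squares criterion is of order $\sigma^4$ where the Ricci curvature depends on the direction. On an Einstein symmetric space of higher rank that is not flat, it is of order $\sigma^6$, $\sigma^8$ or $\sigma^{10}$ in almost every direction. It does not decrease with the sample size.

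Two questions remain open. First, we have not shown that $p=2$ alone characterizes the two-point homogeneous spaces. By Theorem \ref{lsth}, a further locally $2$-consistent geometry of dimension at least three would be Einstein and not locally symmetric. Second, without the hypotheses of Theorem \ref{local}(iii), we obtain only harmonicity and the constancy of $\tr R_v^3$ and $\tr R_v'^2$. These conditions exclude every known non-symmetric harmonic manifold. The recent preprint arXiv:2612.21480 on the Lichnerowicz conjecture for closed harmonic manifolds bears on the compact case of this local question; it has not been used here.

\appendix
\section{Proof of Lemma \ref{coef}}\label{app}

\paragraph{Universality} In a locally symmetric space of any signature, the Taylor series of $d(\exp_ox,\exp_oy)^2$ is a universal linear combination of complete contractions of copies of $R$ with $x$ and $y$. Terms of degree $2k+2$ contain $k$ copies of $R$. For $\langle v,v\rangle=1$, the series of $\rho(\exp_ox,\gamma_v)^2$ is the stationary value in $t$ of this series at $y=tv$. Gaussian expectations are given by Wick's rule, which makes sense in any signature.

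Hence $u_k(v)$ is a universal combination of complete contractions of $k$ copies of $R$ with an even number of copies of $v$. The coefficients depend at most polynomially on $n$. By antisymmetry each $R$ accepts at most two copies of $v$, and with two it becomes $\pm R_v$ or zero. The terms of degree $2k$ in $v$ are therefore products of traces of powers of $R_v$. This defines $P_k$.

\paragraph{A test space} We determine $P_k$ on the symmetric plane waves of \citet{CW70}. The idea that plane waves isolate the Jacobi operator of a null direction is due to \citet{P76}. On $\R^2\times\R^{n-2}$ take the metric
$$2\,du\,db-\langle\Omega y,y\rangle\,du^2+|dy|^2,\qquad\Omega=\operatorname{diag}(\omega_1^2,\ldots,\omega_{n-2}^2).$$
All series below are formal in $\Omega$. Every copy of the curvature tensor contains $du$ twice, and $du$ is orthogonal to $du$ and to $dy$. So a contraction vanishes unless each $du$ is paired with $v$, and $u_k=P_k$ on this space. The geodesic $t\mapsto(t,\mu t/2,0)$ has unit tangent $v_\mu=\mu^{-1/2}(1,\mu/2,0)$, and
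$$u_k(v_\mu)=\mu^{-k}P_k(\tr\Omega,\ldots,\tr\Omega^k).$$

Along a geodesic, $u$ is affine and $y$ solves $d^2y/du^2=-\Omega y$. Put $q(s)=s\cot s$ and $Q(s)=\sum_jq(\omega_js)y_j^2$. Integrating the energy, we find that the squared distance from $(u,b,y)$ to $(t,\mu t/2,0)$ is
\begin{equation}\label{world}
2s(b-\mu t/2)+Q(s),\qquad s=u-t .
\end{equation}
Likewise $\exp_0(u,w,z)=(u,b,y)$, where
$$y_j=z_j\frac{\sin\omega_ju}{\omega_ju},\qquad2ub+Q(u)=2uw+|z|^2.$$
Under Wick's rule $z$ is standard normal and independent of $(u,w)$, and $\E(u^iw^j)=i!\,\delta_{ij}$. In particular $\E\,\partial_wH=\E(uH)$ for polynomials $H$.

At $\mu=1$, the $\mu$-derivative of the stationary value of (\ref{world}) is $-s(u-s)$. Therefore
$$\sum_{k\geq1}kP_k=\E\,G(s),\qquad G(s)=s(u-s).$$
The stationary point solves
$$s=s_0+\Phi(s),\qquad s_0=\frac u2-w,\qquad\Phi(s)=-\frac{|z|^2-Q(u)+uQ'(s)}{2u}.$$
The series $\Phi$ has polynomial coefficients and vanishes for $\Omega=0$. Lagrange inversion gives
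$$G(s)=G(s_0)+\sum_{l\geq1}\frac1{l!}\,\partial_{s_0}^{\,l-1}\big(G'(s_0)\Phi(s_0)^l\big).$$
Here $\E\,G(s_0)=\E(u^2/4-w^2)=0$ and $G'(s_0)=2w$. Under the expectation, $\partial_{s_0}=-\partial_w$ acts as multiplication by $-u$. Summing over $l$ and then integrating over $z$, we obtain
\begin{align*}
\sum_{k\geq1}kP_k&=\E\Big[\frac{2w}u\big(1-e^{-u\Phi(s_0)}\big)\Big]\\
&=\E\Big[\frac{2w}u\Big(1-\prod_j\frac{\omega_ju}{\sin\omega_ju}\big(q(\omega_ju)-\omega_ju\,q'(\omega_js_0)\big)^{-1/2}\Big)\Big].
\end{align*}
The product equals $\exp\sum_k\ell_k(u,w)\tr\Omega^k$, where $\ell_k$ is homogeneous of degree $2k$ and does not depend on $n$. For large $n$ the traces $\tr\Omega,\ldots,\tr\Omega^k$ are algebraically independent. So this formula determines $P_k$ for all large $n$, and by polynomial dependence for all $n$. In particular $kc_k=-2\E(w\ell_k/u)$.

\paragraph{The coefficients} The factor $\omega u/\sin\omega u$ contributes only to $c_1$. We have $\ell_1=u^2/6+uw/3$, so $c_1=-1/3$. Write $q(s)=1-\sum_j\beta_js^{2j}$, with $\beta_1,\ldots,\beta_4=\frac13,\frac1{45},\frac2{945},\frac1{4725}$. For $k\geq2$, with brackets denoting coefficients,
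$$c_k=(k-1)!\,[\epsilon^kw^{k-1}]\log\Big(1-\sum_{j\geq1}\beta_j\epsilon^je_j(w)\Big),\qquad e_j(w)=1-2j\big(\tfrac12-w\big)^{2j-1}.$$
Now $e_1=2w$, $e_2=\frac12+3w-6w^2+4w^3$, $[w^2]e_3=-\frac{15}2$ and $[w^3]e_4=\frac{35}2$. The term $e_1^k$ does not contribute. Thus
\begin{align*}
c_2&=-[w]\,\beta_2e_2=-\tfrac1{15},\\
c_3&=-2\,[w^2]\big(\beta_3e_3+\beta_1\beta_2e_1e_2\big)=-2\big(-\tfrac1{63}+\tfrac2{45}\big)=-\tfrac2{35},\\
c_4&=-6\,[w^3]\big(\beta_4e_4+\beta_1\beta_3e_1e_3+\tfrac12\beta_2^2e_2^2+\beta_1^2\beta_2e_1^2e_2\big)\\
&=-6\big(\tfrac1{270}-\tfrac2{189}-\tfrac{16}{2025}+\tfrac4{135}\big)=-\tfrac{421}{4725}.
\end{align*}
This completes the proof. \qed

\end{document}
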